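# A converse to the strong bound on the central path curvature for the homogeneous self-dual embedding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monteiro and Tsuchiya bounded the curvature integral of the central path of a linear program by a polynomial in the dimension and $\log\bar\chi_A^*$, where $\bar\chi_A^*$ is a scale-invariant condition number of the constraint matrix. We prove a converse for the homogeneous self-dual embedding, with its standard starting point and normalized right-hand side and costs. Consider a class of matrices closed under column scalings and permutations, taking minors, and coupling two systems through one variable. Either $\log\bar\chi_A^*$ and the curvature integral of the embedding are both polynomially bounded on the class, or the class contains matrices for which the worst-case integral is exponential under every column scaling. For generalized flow problems, whose ordinary central path always has a polynomially bounded integral, the embedding can force exponentially many path-following steps. This answers a question of Dadush, Koh, Natura, Olver and Végh. We also show that adding one inequality to a system with two variables per inequality can make the integral of the ordinary central path exponential.

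## 1 Introduction

This paper has two aims: i) to determine, for classes of constraint matrices with natural closure properties, when the central path of the homogeneous self-dual embedding has a curvature integral polynomial in the dimension; and ii) to show that the embedding, or a single side constraint, can turn a polynomial integral into an exponential one.

We study the linear programs

$$\min\{c^Tx:\ Ax=b,\ x\ge0\},\tag{1}$$

$$\max\{b^Ty:\ A^Ty+s=c,\ s\ge0\},\tag{2}$$

where $A\in\mathbb R^{m\times n}$ has full row rank. The curvature integral of their central path was introduced by Sonnevend, Stoer and Zhao [14]. Monteiro and Tsuchiya [13] showed that it governs the iteration count of the Mizuno–Todd–Ye algorithm in narrow neighborhoods. Using the crossover events of Vavasis and Ye [15], they bounded it by $O(n^{3.5}\log(\bar\chi_A^*+n))$ for all $b$ and $c$. Dadush, Huiberts, Natura and Végh [5] related $\bar\chi^*_A$ to the circuits of $A$ and improved the corresponding iteration bound.

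The condition number cannot be dropped in general, since there are linear programs on which path following takes exponentially many steps [1, 3]. It can be dropped for some structured matrices. Allamigeon, Dadush, Loho, Natura and Végh [2] bounded the iterations of an interior-point method by the *straight line complexity* of the central path. Dadush, Koh, Natura, Olver and Végh [6] proved that this complexity is polynomial for generalized flows, where $\bar\chi_A^*$ is unbounded.

These bounds concern algorithms started near the central path. A standard way to obtain such a start is the homogeneous self-dual embedding of Ye, Todd and Mizuno [16], which needs no large constant and retains the $O(\sqrt nL)$ iteration bound. The authors of [7, Sect. 1.4.1] leave open whether the embedding of a generalized flow problem still has polynomial straight line complexity, and they develop a multistage initialization instead.

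We show that it does not, and that this failure is general. On a class of matrices closed under the operations of Sect. 2.2, the embedding has a polynomially bounded integral for normalized data *if and only if* $\log\bar\chi_A^*$ is polynomially bounded. Otherwise its growth is exponential, even after the best column scaling. Thus the sufficient condition of [13, 15] becomes a necessary one for the embedding. The proof shows that the embedding tracks the size of the solution of a parametric linear program. We then make this size pass through exponentially many orders of magnitude on a Klee–Minty cube [11].

Our lower bounds use coefficients of very different magnitudes, as do those of [1, 3], so they do not conflict with bounds in the bit length. They concern path following only. For recent strongly polynomial algorithms of a different kind, see [17].

Section 2 gives the definitions and states the results. Section 3 collects basic tools, Sect. 4 contains the technical results, and Sect. 5 proves the main theorems. Section 6 has some concluding remarks.

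The vector of ones is $e$. Products, quotients and inequalities between vectors are componentwise, and $\|\cdot\|$ is the Euclidean norm. We write $W=\operatorname{Ker}(A)$ and $N=n+1$. The set of positive diagonal matrices is $\mathcal D$.

## 2 The curvature of the embedding and the main results

### 2.1 Curvature and the self-dual embedding

If (1) and (2) are strictly feasible, their central path consists of the feasible pairs with $x(\nu)s(\nu)=\nu e$, $\nu>0$. Its curvature and curvature integral are

$$\kappa(\nu)=\|\nu\dot x(\nu)\dot s(\nu)\|^{1/2},\qquad I(\nu_1,\nu_0)=\int_{\nu_1}^{\nu_0}\frac{\kappa(\nu)}\nu\,d\nu .$$

We use the formula $\bar\chi_A=\max_B\|A_B^{-1}A\|$, where $B$ ranges over the bases [13, Proposition 2.3], and put $\bar\chi_A^*=\inf_{D\in\mathcal D}\bar\chi_{AD}$.

For vectors $z=(x,\tau,s,\rho)\in\mathbb R^{2N}$, let

$$\langle z,z'\rangle=x^Ts'+s^Tx'+\tau\rho'+\rho\tau'.$$

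This form vanishes on the $N$-dimensional space

$$\mathcal H=\{z:\ Ax=\tau b,\ s=\tau c-A^Ty,\ \rho=b^Ty-c^Tx\ \text{ for some }y\}.$$

The embedding of [16], started at $z=e$, $\theta=1$, is

$$\min\{\theta:\ z-\theta e\in\mathcal H,\ \ e^Tz=N(1+\theta),\ \ z\ge0\}.\tag{3}$$

Any two solutions of its equations satisfy

$$\langle z,z'\rangle=N(\theta+\theta').\tag{4}$$

As a linear program in $z$, (3) is its own dual after the two halves of $z$ are exchanged. Its central path $z(\theta)$ is given by $xs=\theta e$ and $\tau\rho=\theta$. We denote the integral $I(0,1)$ of this path by $I_{\rm sd}(A,b,c)$.

Replacing $A$ by $AD$ amounts to starting from $x=De$, $s=D^{-1}e$. The data $(b,c)$ are *normalized* if $\|c\|_\infty\le1$ and $b=Ad$ for some $d$ with $\|d\|_\infty\le1$. Multiplying $b$ and $c$ by positive numbers always achieves this.

For $\beta\in(0,1]$, let $\mathcal N(\beta)$ be the set of feasible points of (3) with $\tau\rho\ge\beta\theta$. Each of the usual narrow and wide neighborhoods lies in such a set. We call $(A,b,c)$ *$(T,\beta)$-hard* if

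- $I_{\rm sd}(A,b,c)\ge (T-1)/(3\sqrt N)$, and
- every polygonal curve in $\mathcal N(\beta)$ from $\theta=1$ to $\theta=0$ has at least $T/2$ segments.

### 2.2 Statement of the results

A class $\mathcal C$ of subspaces of the spaces $\mathbb R^n$ is *closed* if the following operations preserve it:

**C.1** permuting coordinates and multiplying them by nonzero numbers;

**C.2** projecting out a coordinate, or setting it to zero and then deleting it;

**C.3** coupling $W_1,W_2\in\mathcal C$ into $\{(w,w')\in W_1\times W_2:\ w_i=w'_j\}$.

A matrix belongs to $\mathcal C$ if its kernel does.

**Theorem 2.1** *For every closed class $\mathcal C$, exactly one of the following holds.*

*a) There is a constant $C$ such that every matrix $A$ of $\mathcal C$ with $n$ columns satisfies $\log\bar\chi_A^*\le Cn^3$, and $I_{\rm sd}(A,b,c)\le Cn^{7.5}$ for all normalized data.*

*b) The number $\bar\chi^*_A$ is unbounded on the matrices of $\mathcal C$ with four columns. Moreover, for all $r\ge1$ and $\beta\in(0,1]$, the class contains a matrix $A$ with $16r+12$ columns, at most two nonzeros per column, and the following property. For every $D\in\mathcal D$ there are normalized, strictly feasible data for $AD$ such that $(AD,b,c)$ is $(2^r,\beta)$-hard.*

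The alternative is decided by the planes

$$\Lambda_\varepsilon=\{(p,\ q,\ q-\varepsilon p,\ q+p):\ p,q\in\mathbb R\},\qquad 0<\varepsilon\le1 .$$

Case b) occurs exactly when $\mathcal C$ contains $\Lambda_\varepsilon$ for arbitrarily small $\varepsilon$.

Problem (1) is a *generalized flow problem* if each column of $A$ has at most one positive and at most one negative entry. Part i) of the next result is a consequence of [6], and part ii) answers the question of [7].

**Theorem 2.2** *i) If $A$ has at most two nonzeros per column, then $I(0,\infty)\le n^{O(1)}$ for all strictly feasible data.*

*ii) For all $r\ge1$ and $\beta\in(0,1]$, there is a $(2^r,\beta)$-hard generalized flow problem with $32r+24$ variables and normalized, strictly feasible data.*

The last result concerns the ordinary central path, so no starting point is involved.

**Theorem 2.3** *For every $r\ge1$ there is a strictly feasible pair (1)–(2) with $n=6r+5$ such that all but one of the inequalities of (2) involve at most two variables, and*
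$$I(0,\infty)\ge \frac{2^r-2}{3\sqrt{n/2}}.$$

## 3 Basic tools

### 3.1 Two estimates of the curvature integral

Consider any strictly feasible pair (1)–(2). Put $t=\log\nu$, $u=\nu\dot x/x$ and $v=\nu\dot s/s$. Then $u+v=e$, the vector $u$ lies in $V=\operatorname{Diag}(x)^{-1}W$, and $v$ lies in $V^\perp$. Hence $\kappa^2=\|uv\|\le n/2$. The curvature integral is $\int\kappa\,dt$.

**Lemma 3.1** *Let $\nu_1<\dots<\nu_T$. If, for some $i$, both $x_i$ and $s_i$ grow by a factor of at least $3$ from each $\nu_l$ to the next, then $I(\nu_1,\nu_T)\ge(T-1)/(3\sqrt{n/2})$.*

*Proof* Write $u'=du/dt$. The vectors $\nu^2\ddot x/x=u'-uv$ and $\nu^2\ddot s/s=-u'-uv$ are orthogonal. Thus $\|u'\|=\|uv\|=\kappa^2$.

On each of the $T-1$ intervals, $\int u_i\,dt\ge1$ and $\int v_i\,dt\ge1$. If $u_i\le2/3$ throughout the interval, then $\kappa^2\ge|u_iv_i|\ge|u_i|/3$. The case where $v_i\le2/3$ throughout is symmetric. Otherwise $u_i$ takes values below $1/3$ and above $2/3$, so $\int|u_i'|\,dt\ge1/3$. In every case $\int\kappa^2dt\ge1/3$. Now use $\kappa\le\sqrt{n/2}$. ∎

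A *staircase* is a continuous piecewise linear function of $t$ whose slopes are $0$ or $1$. A function built by minima and maxima from $k$ lines with these slopes is a staircase with at most $k$ pieces. Indeed, its difference from each line is monotone, and so vanishes on an interval.

**Lemma 3.2** *Suppose that, on a compact interval of values of $t$, each $\log x_i$ is within $\log\Gamma$ of a staircase. If these staircases have $M$ breakpoints in total, then the curvature integral over the interval is $O(\sqrt n\,(n+M)\log(2\Gamma))$.*

This is a curvature version of [2, Theorem 1.4]. The proof, given in the Appendix, adapts the singular value argument of that paper.

We also use the *max central path* of [2]. Let $x_i^{\mathfrak m}(g)$ be the largest value of $x_i$ over feasible points within $g$ of the optimal value, and define $s_i^{\mathfrak m}(g)$ likewise. These functions are concave and nondecreasing. By [2, Lemma 1.2],

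$$\frac{x^{\mathfrak m}(n\nu)}{2n}\le x(\nu)\le x^{\mathfrak m}(n\nu),\qquad \frac{s^{\mathfrak m}(n\nu)}{2n}\le s(\nu)\le s^{\mathfrak m}(n\nu).\tag{5}$$

### 3.2 A monotone approximation of the self-dual path

For the embedding, the following variant is convenient. For $0<\theta\le1$, let

$$\mathcal B(\theta)=\{\zeta\in\mathcal H:\ -\theta e\le\zeta\le e\},\qquad \bar z_i(\theta)=\theta+\max_{\zeta\in\mathcal B(\theta)}\zeta_i .$$

Then $\theta e\le\bar z\le2e$, the vector $\bar z(\theta)$ is nondecreasing, and $\bar z(\theta)/\theta$ is nonincreasing. We write $\bar x$ and $\bar s$ for the corresponding blocks.

**Lemma 3.3** *For $0<\theta\le1$, we have $\bar z(\theta)/(4N)\le z(\theta)\le2N\bar z(\theta)$.*

*Proof* Since $z(\theta)\le2Ne$, the vector $(z(\theta)-\theta e)/(2N)$ lies in $\mathcal B(\theta)$. This gives the upper bound. For $\zeta\in\mathcal B(\theta)$,

$$\theta\sum_i\frac{\zeta_i+\theta}{z_i(\theta)}=\langle\zeta+\theta e,z(\theta)\rangle=\theta\,(e^T\zeta+e^Tz(\theta))\le4N\theta .$$

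All terms on the left are nonnegative, which gives the lower bound. ∎

### 3.3 Elementary vectors

A nonzero vector of a subspace is *elementary* if its support is minimal. Every vector of the subspace has a *conformal decomposition*: it is a sum of at most $n$ elementary vectors whose nonzero entries agree with it in sign.

Up to sign, the ratio of two nonzero entries of an elementary vector of $W$ or $W^\perp$ is an entry of some $A_B^{-1}A$ (see [5]). Choose $D\in\mathcal D$ with $\chi:=\bar\chi_{AD}\le2\bar\chi_A^*$, and put $\omega=D^{-1}e$. Then elementary vectors $g\in W$ and $f\in W^\perp$ satisfy

$$\omega_i|g_i|\le\chi\,\omega_j|g_j|\quad(g_j\ne0),\qquad |f_i|/\omega_i\le\chi\,|f_j|/\omega_j\quad(f_j\ne0).\tag{6}$$

## 4 Technical results

### 4.1 The embedding of a well-conditioned matrix

The bound of [13] does not give case a) of Theorem 2.1, because $b$ and $c$ enter the constraint matrix of (3). We first control $\tau$ by an argument in the spirit of crossover events. Put

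$$\eta=\frac1{20N^2},\qquad G=\frac{24N^3\chi}\eta,\qquad H=1000N^4G^2 .$$

Write $\theta\prec\theta'$ if $\tau(\theta')\ge H\tau(\theta)$ and $\rho(\theta')\ge H\rho(\theta)$. This implies $\theta'\ge H^2\theta$.

**Lemma 4.1** *Every chain $\theta_0\prec\theta_1\prec\cdots$ in $(0,1]$ has $O(n^2)$ terms.*

*Proof* Consider the $2n^2$ nondecreasing functions

$$q_{ij}=\omega_i\bar x_i/\omega_j,\qquad q'_{ij}=\omega_j\bar s_i/\omega_i .$$

Each moves at most twice among the ranges $(0,1/G)$, $[1/G,G]$ and $(G,\infty)$. It therefore suffices to show that, if $\theta_0\prec\theta_1\prec\theta_2\prec\theta_3\le1$, one of them changes range between $\theta_0$ and $\theta_2$. Suppose that none does.

Write $(x^k,\tau_k,s^k,\rho_k)=z(\theta_k)$. For $k\le2$ we have $\tau_k,\rho_k\le2N/H$. Put $\sigma_k=\tau_k-\theta_k=\tau_k(1-\rho_k)$, so that $0<\sigma_1/\sigma_2\le2/H$. Let

$$S=\{i:\ \bar x_i(\theta_2)\le G^2\bar x_i(\theta_0)\}.$$

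We claim that

$$e^Tx^1\le|S|+1/10.\tag{7}$$

The vector $g=(x^1-\theta_1e)-(\sigma_1/\sigma_2)(x^2-\theta_2e)$ lies in $W$. By Lemma 3.3,

$$|g-x^1|\le(8N/H)\,\bar x(\theta_2),\qquad |g|\le3N\bar x(\theta_2)\le6Ne.\tag{8}$$

Take a conformal decomposition of $g$, and let $h$ be the sum of its terms of $\infty$-norm at least $\eta$. Then

$$e^Th\ge e^Tx^1-n^2\eta-16N^2/H.\tag{9}$$

Let $g'$ be one of the retained terms, let $j$ index its largest entry in absolute value, and suppose $g'_i\ne0$. By (6) and (8),

$$\eta/\chi\le\omega_i|g'_i|/\omega_j\le6N\chi,\qquad q_{ij}(\theta_2)\ge\eta/(3N\chi)>1/G .$$

If $i\notin S$, then $q_{ij}$ cannot stay in $[1/G,G]$, so $q_{ij}(\theta_0)>G$. Hence $|g'_i|\le6N\chi\,\bar x_i(\theta_0)/G$. Summing over the retained terms and using Lemma 3.3, we get

$$|h_i|\le\eta\min\{x_i^0,x_i^1\}\qquad(i\notin S).$$

For $i\in S$ we have $\bar x_i(\theta_2)\le4NG^2\min\{x_i^0,x_i^1\}$. Since $|h|\le|g|$, (8) gives

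$$|h_i|\le(1+\eta)x_i^1,\qquad |h_i|\le12N^2G^2x_i^0\qquad(i\in S).$$

Now $h\in W$ and $s^k-\theta_ke\in\sigma_kc+W^\perp$. Therefore

$$c^Th=\frac{\rho_k}{1-\rho_k}\Big(\sum_i\frac{h_i}{x_i^k}-e^Th\Big),\qquad k=0,1 .$$

The prefactor for $k=0$ is at most $1/H$ times that for $k=1$. Equating the two expressions yields

$$e^Th\le|S|+n\eta+(12N^3G^2+6N^2)/H .$$

Together with (9), this proves (7).

The same argument in $W^\perp$, with a solution of $Ad=b$ in place of $c$, gives $e^Ts^1\le|S'|+1/10$. Here $S'$ is defined from $\bar s$ as $S$ is from $\bar x$. An index in $S\cap S'$ would give $\theta_2\le64N^4G^4\theta_0$ by Lemma 3.3, whereas $\theta_2\ge H^4\theta_0$. So $S$ and $S'$ are disjoint, and

$$n+1\le e^Tz(\theta_1)\le n+1/5+4N/H<n+1,$$

a contradiction. ∎

**Proposition 4.2** *For normalized data, $I_{\rm sd}(A,b,c)=O(n^{4.5}\log(\bar\chi_A^*+n))$.*

*Proof* In this proof, $\lesssim$ hides a fixed power of $N\chi$, and $\approx$ means $\lesssim$ in both directions.

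Start at any $\theta_*\in(0,1)$. Repeatedly pass from the current $\theta$ to the least $\theta'\le 1$ with $\theta\prec\theta'$, or to $1$ if there is none. By Lemma 4.1, this divides $[\theta_*,1]$ into $O(n^2)$ intervals. Across each of them, $\tau$ or $\rho$ grows by a factor of at most $H$. It suffices to bound the integral over one such interval $[\theta_-,\theta_+]$ by $O(n^{2.5}\log(N\chi))$.

For $\theta$ in this interval, put

$$p=(p_x,p_\tau,p_s,p_\rho)=z(\theta_-)+(\theta/\theta_+)z(\theta_+)+\theta e .$$

Lemma 3.3 gives $p\lesssim z(\theta)$. It also shows that one of $\tau,\rho$ is constant up to $\approx$, so that the other is proportional to $\theta$ up to $\approx$. Thus $p_\tau\approx\tau(\theta)$ and $p_\rho\approx\rho(\theta)$.

With $d$ as in the definition of normalized data, let

$$\zeta=z(\theta_-)-\theta_-e+(\theta/\theta_+)\big(z(\theta_+)-\theta_+e\big)+3\theta\,(d,1,c,-c^Td).$$

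Then $\zeta\in\mathcal H$, $|\zeta-p|\le3N\theta e$ and $\zeta_\tau\ge p_\tau$. In particular, $|\zeta|\lesssim p$. Put $L=p_x$ and $U=\theta/p_s$. Then $L\lesssim x(\theta)\lesssim U\le e$. We claim that

$$x_i(\theta)\approx L_i+F_i,\qquad F_i:=\max\{h_i:\ h\in W,\ -L\le h\le U\}.\tag{10}$$

For the upper bound, let $a=(\tau(\theta)-\theta)/\zeta_\tau$, so that $|a|\lesssim1$. The vector $h=x(\theta)-\theta e-a\zeta_x$ lies in $W$ and satisfies $-h\lesssim L$ and $h\lesssim U$. Hence $h_i\lesssim F_i$, and $x_i(\theta)\lesssim L_i+F_i$.

For the lower bound, let $h$ be feasible in (10). Then $|h|\lesssim U$, and $\hat h=(h,0,0,-c^Th)$ lies in $\mathcal H$. From $\langle\hat h,\zeta\rangle=0$ we obtain

$$|c^Th|=|h^T\zeta_s|/\zeta_\tau\lesssim\theta/\tau(\theta)\approx p_\rho .$$

So there is a $\delta\approx1$ with $\delta\hat h\ge-p$. Then $-3N\theta e\le\zeta+\delta\hat h\lesssim e$. After multiplication by a number $\approx1$, this vector lies in $\mathcal B(\theta)$. Lemma 3.3 now gives $h_i\lesssim x_i(\theta)$, proving (10).

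By duality and conformal decomposition,

$$F_i=\min\Big\{U_i,\ \min_f\sum_{j\ne i}(f_j^+U_j+f_j^-L_j)\Big\},$$

where $f$ ranges over the elementary vectors of $W^\perp$ with $f_i=-1$. By (6), we may replace each nonzero $|f_j|$ by $\omega_j/\omega_i$, and each sum by a maximum, up to $\approx$. As functions of $t=\log\theta$, $\log L_j$ is within $\log2$ of the maximum of two lines of slopes $0$ and $1$, and $\log U_j$ is within $\log 2$ of the minimum of two such lines.

Thus $\log x_i$ is within $O(\log(N\chi))$ of a staircase with at most $4n$ pieces. The same follows for $\log s_i=t-\log x_i$, while $\tau$ and $\rho$ need one piece each. Apply Lemma 3.2 to (3) with $M=O(n^2)$, and let $\theta_*\to0$. ∎

### 4.2 Four-variable minors control the condition number

The next proof is a quantitative form of the chordless cycle argument used for totally unimodular matrices [4].

**Lemma 4.3** *Suppose that every $\Lambda_\varepsilon$ obtainable from $W$ by C.1 and C.2 has $\varepsilon\ge\varepsilon_0$, where $0<\varepsilon_0\le1$. Then $\bar\chi_A^*\le n(2/\varepsilon_0)^{6n^3}$.*

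*Proof* Put $K=2/\varepsilon_0$. For a basis $B$, let $T=(t_{ij})$, $i\in B$, $j\notin B$, be the nonbasic part of $A_B^{-1}A$. For any submatrix $T'$ of $T$, the kernel of $[I\ T']$ is obtained from $W$ by C.2.

Take a $2\times2$ submatrix without zeros, and let $\gamma=t_{11}t_{22}/(t_{12}t_{21})$. If $\gamma\ne1$, the associated subspace describes four distinct points of a projective line with cross-ratio $\gamma$. Up to C.1 it is some $\Lambda_\varepsilon$, and both $\gamma$ and $1-\gamma$ are among

$$-\varepsilon,\quad-1/\varepsilon,\quad1+\varepsilon,\quad1/(1+\varepsilon),\quad\varepsilon/(1+\varepsilon),\quad1+1/\varepsilon .$$

Hence

$$\gamma=1\qquad\text{or}\qquad|\gamma|,\ |1-\gamma|\in[1/K,K].\tag{11}$$

Consider the bipartite graph of nonzero entries of $T$. The *value* of a cycle is the absolute value of the product of its entries, taken with alternating exponents $\pm1$. In a chordless cycle of length at least six, pivot on one entry and delete its row and column. This leaves a shorter chordless cycle of the same value. By (11), chordless cycles therefore have values in $[1/K,K]$.

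Any cycle splits along chords into at most $n$ chordless cycles, and values multiply. Put $\delta=n\log K$. Defining potentials along a spanning forest, we obtain $w^B\in\mathbb R^n$ with

$$\big|\log|t_{ij}|-(w_j^B-w_i^B)\big|\le\delta\qquad(t_{ij}\ne0).\tag{12}$$

A pivot on $t_{ij}$ leads to a basis $B'$ with entries

$$1/t_{ij},\qquad t_{il}/t_{ij},\qquad-t_{kj}/t_{ij},\qquad t_{kl}-t_{kj}t_{il}/t_{ij}.$$

By (11), the nonzero ones satisfy (12) with the old vector $w^B$ and error at most $3\delta+\log K\le4\delta$. So $w^B-w^{B'}$ varies by at most $5\delta$ along an edge of the new graph, and by at most $5n\delta$ on a component.

These components are those of the matroid of $A$, so they do not depend on the basis. Every basis is at most $n$ pivots from a fixed basis $B_0$. Hence (12) holds for all bases with the single vector $w=w^{B_0}$ and error $6n^2\delta$. After column $j$ is multiplied by $\exp(-w_j)$ for each $j$, all entries of all matrices $A_B^{-1}A$ have absolute value at most $K^{6n^3}$. ∎

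### 4.3 The embedding and a parametric linear program

Let $P_\lambda$ be the pair (1)–(2) with data $(b+\lambda Ae,\ c+\lambda e)$. This is the family traced by Lemke's method [12]. The *size* of an optimal pair $(x,s)$ of $P_\lambda$ is $E=1+e^Tx+e^Ts$. Freund [8] related the limit of $\tau$ to the size of the solutions of the original problem. We need such a relation along the path.

**Lemma 4.4** *Let $K>256N^4/\beta$. Suppose that $\lambda_1,\dots,\lambda_T\in(0,1/(2n)]$ and that $P_{\lambda_l}$ has an optimal pair of size $E_l$. If $\lambda_{l+1}\ge K\lambda_l$ and $E_l\ge KE_{l+1}$ for all $l<T$, then $(A,b,c)$ is $(T,\beta)$-hard.*

*Proof* Fix $l$, drop the index, and put $\theta=\lambda/E$. Since $x^Ts=0$, the vector

$$\zeta=\frac1E\big(x-\lambda e,\ \ 1,\ \ s-\lambda e,\ \ \lambda(E-1)-n\lambda^2\big)$$

lies in $\mathcal H$, and hence in $\mathcal B(\theta)$. Lemma 3.3 gives $\tau(\theta)\ge1/(4NE)$ and $\rho(\theta)\ge\lambda/(8N)$. As $\tau\rho=\lambda/E$, we have

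$$\frac1{4NE}\le\tau(\theta)\le\frac{8N}E,\qquad\frac\lambda{8N}\le\rho(\theta)\le4N\lambda .$$

Thus, from $\theta_l=\lambda_l/E_l$ to $\theta_{l+1}$, both $\tau$ and $\rho$ grow by a factor of at least $K'=K/(32N^2)>8N^2/\beta$. Lemma 3.1, applied to (3) with its $2N$ variables, gives the bound on $I_{\rm sd}$.

By (4), a feasible point with parameter $\theta$ satisfies $z\le2Nz(\theta)$. If it lies in $\mathcal N(\beta)$, it therefore has $\tau\ge\beta\tau(\theta)/(2N)$. Now suppose that a feasible segment meets the levels $\theta_{l-1}$, $\theta_l$ and $\theta_{l+1}$. At the middle level, its $\tau$-coordinate is at most

$$2N\Big(\tau(\theta_{l-1})+\frac{\theta_l}{\theta_{l+1}}\tau(\theta_{l+1})\Big)\le\frac{4N}{K'}\tau(\theta_l)<\frac\beta{2N}\tau(\theta_l).$$

So a segment in $\mathcal N(\beta)$ meets at most two of the $T$ levels. ∎

We apply this to Klee–Minty cubes $Q\subset\mathbb R^k$ of the form

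$$0\le y_1\le R_1=1,\qquad\varepsilon_iy_{i-1}\le y_i\le R_i-y_{i-1}\quad(2\le i\le k),\tag{13}$$

where $R_i=(1+2\varepsilon_i)R_{i-1}$. On $Q$ we have $0\le y_i\le R_i$, and the two bounds on $y_i$ never coincide. At each vertex, exactly one inequality of each pair is tight.

Klee–Minty cubes are known to have exponentially long parametric paths [9]. The next lemma spreads such a path over exponentially many orders of magnitude.

**Lemma 4.5** *Let $\mathcal E\subset(0,1]$ have infimum $0$, and let $K>1$, $r\ge0$, $k=2r+1$. There are a cube (13) with all $\varepsilon_i\in\mathcal E$, a vector $a$, positive numbers $\lambda_1,\dots,\lambda_{2^r}$ and vertices $y^1,\dots,y^{2^r}$ such that:*

*i) $y^l$ is the unique minimizer of $a^Ty+\lambda_ly_k$ over $Q$, and $y^l_k>0$;*

*ii) $\lambda_{l+1}>K\lambda_l$ and $y_k^l>Ky_k^{l+1}$ for $l<2^r$.*

*Proof* For $r=0$, take $a=-2$, $\lambda_1=1$ and $y^1=1$.

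Given the construction for $r$, choose $M>\max_l\lambda_l$. Add variables $p=y_{k+1}$ and $q=y_{k+2}$ with $\varepsilon_{k+1}=\varepsilon_{k+2}=\varepsilon$, and consider the objective

$$a^Ty-Mp-Mq+\lambda q .$$

If $\lambda=\lambda_l$, then $q$ must be at its upper bound. After substitution, $p$ has coefficient $-\lambda_l$, so it is at its upper bound too. What remains is $a^Ty+\lambda_ly_k$ plus a constant. The unique minimizer thus has $y=y^l$ and $q=y_k^l+2\varepsilon R_{k+1}$.

If $\lambda=M+M/\varepsilon+\lambda_l/\varepsilon^2$, then $q=\varepsilon p$. After substitution, $p$ has coefficient $\lambda_l/\varepsilon$, so $p=\varepsilon y_k$. Again $a^Ty+\lambda_ly_k$ remains. The unique minimizer has $y=y^l$ and $q=\varepsilon^2y_k^l$.

List the first family before the second. As $\varepsilon\to0$, the ratios in ii) tend to their old values within each family, and to infinity at the junction. Any sufficiently small $\varepsilon\in\mathcal E$ will do. ∎

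## 5 Proof of the main results

*Proof of Theorem 2.1* Let $\mathcal E=\{\varepsilon\in(0,1]:\ \Lambda_\varepsilon\in\mathcal C\}$. If $\mathcal E$ is empty or bounded away from zero, then Lemma 4.3 and Proposition 4.2 give a).

Assume now that $\inf\mathcal E=0$. The plane $\Lambda_\varepsilon$ has elementary vectors with $|q/p|=\varepsilon$ and with $|q/p|=1$. Its condition number is therefore at least $\varepsilon^{-1/2}$ in every scaling. This proves the first assertion of b) and excludes a).

Put $k=2r+1$, $n=8k+4=16r+12$, $T=2^r$ and $K=10^4(2n+1)^4/\beta$. Take the cube of Lemma 4.5. Let $\ell(y)\in\mathbb R^{2k}$ be its vector of slacks, and let $\ell^0$ be the linear part of $\ell$. We join two copies of the cube so that, whatever the scaling, one copy can amplify the last coordinate of the other.

*The matrix.* For a small $\delta>0$ with $\delta^2\in\mathcal E$, let

$$V=\big\{\big(\ell^0(y),\ y_k-\delta y'_k;\ \ \ell^0(y'),\ y'_k+\delta y_k\big):\ y,y'\in\mathbb R^k\big\}\subset\mathbb R^{4k+2}.$$

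Arrange the parameters in the chain $y_1,\dots,y_k,y'_k,\dots,y'_1$. Each link of the chain carries two coordinates of $V$, which determine the two parameters of that link. The ends carry the coordinates $\pm y_1$ and $\pm y_1'$.

Thus $V$ is defined by $2k+2$ equations. Each parameter gives one equation, stating that its values computed from the left and from the right agree. Each end gives one more, stating that its two coordinates sum to zero. Every coordinate occurs in at most two equations, and the equations are independent because $\dim V=2k$. Let $A_0$ be their matrix, and put $A=[A_0,\,-A_0]$.

Together with its two parameters, each link is a copy of $\Lambda_{\varepsilon_i}$ or $\Lambda_{\delta^2}$, up to C.1. Operation C.2 produces from $\Lambda_\varepsilon$ the spaces $\{(q,q,q)\}$ and $\{(p,q,p+q)\}$. The first supplies the ends. The second lets us replace any coordinate by a difference of two new ones. Coupling these spaces and projecting out the shared coordinates shows that $A$ belongs to $\mathcal C$.

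*A face adapted to the scaling.* Let $D\in\mathcal D$ and $\omega=D^{-1}e$. Choose a column of $A$ with the largest weight $\omega_i$. It is one of the two copies of a coordinate $j$ of $V$. The substitution $(y,y')\mapsto(y',-y)$ exchanges the two halves of $V$ up to sign. So we may assume that $j$ is in the second half.

For each $i\ge2$, select one of the two coordinates of $\ell^0(y')$ belonging to the $i$th pair in (13), avoiding $j$. There is a unique $g\in\mathbb R^k$ with $g_k=1$ at which the selected coordinates vanish. The other $k+1$ coordinates of $\ell^0(g)$ are nonzero. For $y\in Q$, put

$$v(y)=\big(\ell(y),\ 0;\ \ (y_k/\delta)\,\ell^0(g),\ (\delta+1/\delta)\,y_k\big).$$

These vectors lie in one translate of $V$, and no coordinate changes sign on $Q$. Let $x(y)$ be $(v^+,v^-)$ or $(v^-,v^+)$, whichever uses the chosen column. Then $x(y)$ is affine on $Q$, and $\hat b=Ax(y)$ does not depend on $y$.

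Let $J$ be the set of the $3k+2$ columns used by these vectors. The face of $\{x\ge0:\ Ax=\hat b\}$ supported on $J$ is exactly $x(Q)$. Each vertex $x(y^l)$ has $2k+2$ positive coordinates, so it is nondegenerate.

We can write

$$\omega^Tx(y)=\Omega\,\big(y_k+w^T\ell(y)\big),\qquad\Omega>0,\quad 0\le w\le C_0\delta e .$$

Here $C_0$ depends only on the cube. Indeed, the column of largest weight contributes to $\Omega$ with a factor of order $1/\delta$, and there are only finitely many choices of $g$.

We may therefore fix $\delta$, independently of $D$, so small that two things hold. First, $y^l$ remains the unique minimizer of $\Omega a^Ty+\lambda_l\,\omega^Tx(y)$ over $Q$. Second, the numbers $L_l=\omega^Tx(y^l)$ satisfy $L_l>KL_{l+1}$.

*The data.* Since $Q$ is bounded, every linear function of $y$ is, up to a constant, a strictly positive combination of the slacks. Hence there is a vector $\hat c>0$ such that $\hat c^Tx(y)-\Omega a^Ty$ is constant. Take its entries outside $J$ so large that, for every $l$, the basis of $x(y^l)$ is optimal for the cost $\hat c+\lambda_l\omega$ over the whole polyhedron.

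For a small $\xi>0$, give the matrix $AD$ the data

$$b=\hat b/L_T,\qquad c=\xi D\hat c .$$

The vector $d=D^{-1}x(y^T)/L_T$ satisfies $ADd=b$ and $\|d\|_1=1$, so the data are normalized for small $\xi$. They are strictly feasible because $Ae=0$ and $c>0$.

For $\lambda=\xi\lambda_l$, the cost of $P_\lambda$ is $\xi D(\hat c+\lambda_l\omega)$. The basis of $x(y^l)$ is thus dual feasible for every $\xi$, with slack vector $O(\xi)$. By nondegeneracy, it is primal feasible for small $\xi$. The size $E_l$ of this optimal pair tends to $1+L_l/L_T$ as $\xi\to0$. So, for small $\xi$,

$$E_l\ge(K/3)E_{l+1}\quad(l<T),\qquad\xi\lambda_T\le1/(4n).\tag{14}$$

Lemma 4.4 shows that $(AD,b,c)$ is $(2^r,\beta)$-hard. ∎

*Proof of Theorem 2.2* We use the doubling of Hochbaum [10]. Let $A$ have at most two nonzeros per column. From each column with two entries of the same sign, move one entry into a matrix $A_2$, and put $A_1=A-A_2$. Then

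$$\hat A=\begin{pmatrix}A_1&A_2\\-A_2&-A_1\end{pmatrix}$$

is a generalized flow matrix, and remains one when dependent rows are discarded. It satisfies $\hat A(x,x)=(Ax,-Ax)$ and $\hat A^T(y,-y)=(A^Ty,A^Ty)$. Give it the data $(b,-b)$ and $(c,c)$. Duplicating $x$ and $s$ then preserves strict feasibility, normalization, centrality, and optimality for $P_\lambda$.

For ii), double an instance from the preceding proof, with $\mathcal C$ the class of all subspaces. The sizes become $2E_l-1$. By (14) and the choice of $K$, Lemma 4.4 applies with $2n$ columns.

For i), doubling multiplies $\kappa$ by $2^{1/4}$, so we may assume that (1) is a generalized flow problem. The straight line complexity bound of [6] provides a polynomial $\pi$ with the following property. For each $f=x_i^{\mathfrak m}$ there is a continuous piecewise linear function $h$, with at most $\pi(n)$ pieces, such that $2^{-\pi(n)}f\le h\le f$.

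Restrict to a compact interval of positive arguments. On a piece $[g_1,g_2]$ of $h$, put

$$\varphi(g)=\max\{f(g_1),\ gf(g_2)/g_2\}.$$

Since $f$ is nonnegative, nondecreasing and concave, we have $h/2\le\varphi\le f$, with $\varphi=f$ at both endpoints. So $\log\varphi$ is a staircase in $\log g$ with at most $2\pi(n)$ pieces. By (5) and Lemma 3.2, the integral is $n^{O(1)}$, uniformly in the interval. ∎

The last construction starts from the recursion of minima and maxima in [1], which uses one three-variable inequality at each stage. The new point is that, once the maxima are bounded from below, the sum of these inequalities can replace all of them.

*Proof of Theorem 2.3* Put $n=6r+5$, $\Gamma=n^2$ and $\gamma_j=\Gamma^{2^{r-j}}$. In the nonnegative variables $p_0,q_0,\dots,p_r,q_r,w$, minimize $q_0$ subject to $p_0\le1$ and

$$p_j\le\gamma_j\min\{p_{j-1},q_{j-1}\},\qquad\gamma_jq_j\ge\max\{p_{j-1},q_{j-1}\}\qquad(1\le j\le r),\tag{15}$$

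$$w\le\sum_{j=1}^r(p_{j-1}+q_{j-1}-\gamma_jq_j).\tag{16}$$

This is a problem of the form (2) with $n$ inequalities and optimal value $0$. Only (16) involves more than two variables. Let $\Phi(g)$ be the largest feasible $w$ with $q_0\le g$.

For an integer $k$, start from $(\bar p_0,\bar q_0)=(1,\Gamma^{2k})$ and take equality in (15). This gives

$$(\bar p_j,\bar q_j)=(\Gamma^{k-k_j},\Gamma^{k+k_j}),\qquad k_0=k,\quad k_j=|k_{j-1}|-2^{r-j}.$$

The right side of (16) then equals $\sum_{j<r}\Gamma^{k-|k_j|}>0$. A small perturbation gives a strictly feasible point.

For any feasible point, let $\mu=\max_{j<r}\min\{p_j,q_j\}$. Every term in (16) is at most $\mu$, and their sum is nonnegative. Hence

$$w\le r\mu,\qquad\gamma_jq_j\le\max\{p_{j-1},q_{j-1}\}+r\mu.\tag{17}$$

The $p_j$ are bounded, and so is $\mu$. By (17), the sublevel sets of the objective are bounded, so (1) is strictly feasible too.

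For $j<r$, the integer $k_j$ has the parity of $k$. Suppose that $k$ is even and $|k|<2^r$. Until a zero occurs in the sequence, we have $|k_j|<2^{r-j}$. So $k_j=0$ for some $j<r$, and $\Phi(\Gamma^{2k})\ge\Gamma^k$.

Suppose that $k$ is odd and $q_0\le\Gamma^{2k}$. Since $\max\{\bar p_j,\bar q_j\}\ge\Gamma^k$, induction with (15) and (17) gives

$$(p_j,q_j)\le(1+jr\mu\Gamma^{-k})(\bar p_j,\bar q_j).$$

For $j<r$ we have $\min\{\bar p_j,\bar q_j\}\le\Gamma^{k-1}$. Thus $\mu\le\Gamma^{k-1}+r^2\mu/\Gamma$, and $\Phi(\Gamma^{2k})\le2r\Gamma^{k-1}$.

By monotonicity, $\Gamma^k\le\Phi(\Gamma^{2k})\le2r\Gamma^k$ for each of the $2^r-1$ even integers $k$ with $|k|<2^r$. At $\nu=\Gamma^{2k}/n$, (5) places the central value of $w$ between $\Gamma^k/(2n)$ and $2r\Gamma^k$. From one even $k$ to the next, both $w$ and its complementary variable $\nu/w$ therefore grow by a factor of at least $\Gamma^2/(4rn)\ge3$. Lemma 3.1 completes the proof. ∎

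## 6 Concluding remarks

On closed classes, the condition number studied by Monteiro and Tsuchiya decides whether the self-dual embedding has a polynomial or an exponential curvature integral. We have not optimized the exponents in either case.

The converse has two limits. First, it is a statement about classes closed under coupling, and it gives no lower bound for an individual matrix in terms of $\bar\chi_A^*$. It would be interesting to find an invariant of $A$ that determines $\sup_{b,c}I_{\rm sd}(A,b,c)$ up to a polynomial factor. Second, the scaling in Theorem 2.1 b) is chosen before $b$ and $c$. The theorem does not cover starting points chosen from a bound on the size of an optimal solution, or the multistage method of [7].

## Appendix

*Proof of Lemma 3.2* Let $\tilde x_i(t)$ be the exponential of the $i$th staircase, and put $\tilde V(t)=\operatorname{Diag}(\tilde x(t))^{-1}W$. Between consecutive breakpoints, let $J_0$ and $J_1$ be the sets of indices with slope $0$ and slope $1$.

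At one time $t_*$ in such an interval, diagonalize the form $\|w_{J_1}\|^2$ in an orthonormal basis of $\tilde V(t_*)$. The $J_0$-parts of the basis vectors are then pairwise orthogonal, and so are the $J_1$-parts. Multiplying the $J_1$-parts by $\exp(t_*-t)$ gives an orthogonal basis of $\tilde V(t)$ throughout the interval. Call an interior time *critical* if the two parts of some basis vector have equal length.

The number of basis vectors with a longer $J_1$-part is the positive index of the form $\|w_{J_1}\|^2-\|w_{J_0}\|^2$ on $\tilde V(t)$. This index is nonincreasing between breakpoints and drops at every critical time. At a breakpoint where $k$ coordinates change slope, the form changes by rank at most $k$, so the index rises by at most $k$. Hence there are at most $n+M$ critical times.

Let $\mathcal T$ consist of the critical times, the breakpoints and the two endpoints. Fix $t$ at distance $\Delta>0$ from $\mathcal T$, and put $\epsilon=\exp(-\Delta)$. The shorter part of each basis vector is at most $\epsilon$ times as long as its longer part.

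Let $\Pi$ be the coordinate projection onto $J_0$. Given $w\in\tilde V(t)$, keep only its components along the basis vectors with a longer $J_0$-part. The result lies in $\tilde V(t)$ and is within $\epsilon\|w\|$ of $\Pi w$. The space $V=\operatorname{Diag}(x)^{-1}W$ is obtained from $\tilde V(t)$ by a diagonal scaling with entries in $[1/\Gamma,\Gamma]$. So the orthogonal projection $P$ onto $V$ satisfies

$$\|\Pi P-P\Pi\|=\|(I-P)\Pi P\|\le\Gamma^2\epsilon .$$

Put $a=x(\epsilon\nu)/x(\nu)$. Its entries are at most $\Gamma^2$, and those in $J_1$ are at most $\Gamma^2\epsilon$. Since $e-a\in V$, we have $v=(I-P)e=(I-P)a$. Therefore

$$\|v_{J_1}\|\le\|a_{J_1}\|+\Gamma^2\epsilon\|a\|\le2\sqrt n\,\Gamma^4\epsilon .$$

Using $s(\epsilon\nu)/s(\nu)$ gives the same bound for $\|u_{J_0}\|$. Since $\|u\|,\|v\|\le\sqrt n$, we obtain $\kappa^2=\|uv\|\le4n\Gamma^4\epsilon$. Thus

$$\kappa\le\sqrt n\,\min\{1,\ 2\Gamma^2\exp(-\Delta/2)\}.$$

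Each of the $O(n+M)$ points of $\mathcal T$ therefore contributes $O(\sqrt n\log(2\Gamma))$ to the integral. ∎
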